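\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\mf}{\mathfrak m}
\newcommand{\Mn}{\mathcal M_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
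\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ftilde}{\widetilde f}
\newcommand{\fhat}{\widehat f}
\newcommand{\Ihat}{\widehat I}
\newcommand{\ghat}{\widehat\gamma}
\newcommand{\that}{\widehat t}
\newcommand{\Xt}{\widetilde X}

\title[Sharp oracle inequalities for private spectral density estimation]{Sharp oracle inequalities for spectral density estimation under local differential privacy, with and without Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G05 (primary), 62M15 (secondary)}
\keywords{Local differential privacy, spectral density, oracle inequality, aggregation, minimax lower bound}

\begin{document}

\begin{abstract}
We consider adaptive estimation of a spectral density from $n$ observations released under local $\alpha$-differential privacy. For Gaussian time series we prove an oracle inequality with leading constant one over an arbitrary collection of linear models. A model of dimension $D$ and weight $\Delta$ costs a term of order $(D+\Delta)/N$, where $N=n\min(\alpha,1)^4$. There is no logarithmic factor, and this order is optimal. For a class of sub-Gaussian series the same inequality holds with an additional factor $\log^2N$. For $\alpha\le1$ we show that no sequentially interactive mechanism avoids this factor, even if all marginals are standard normal.
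\end{abstract}
\maketitle

\section{Introduction}

Consider a real, strictly stationary time series $X=(X_t)_{t\in\Z}$ with unknown mean $\mu$, autocovariances $\gamma_k=\Cov(X_0,X_k)$ and bounded spectral density
\[
f(\omega)=\frac1{2\pi}\sum_{k\in\Z}\gamma_ke^{-\ii k\omega},\qquad\omega\in[-\pi,\pi],
\]
where the series converges in $L^2$. The values $X_1,\dots,X_n$ are held by $n$ different persons. Each of them releases a randomized message $Z_t$ subject to local $\alpha$-differential privacy, and $f$ has to be estimated from these messages without knowledge of its regularity.

The minimax theory of local privacy for independent data was developed by Duchi, Jordan and Wainwright \cite{DJW18}. The present problem was introduced by Kroll \cite{Kro20}, who carried the model selection method of Comte \cite{Com01} over to truncated and Laplace perturbed data. The journal version \cite{Kro24} also treats linear processes with sub-Gaussian marginals, for a fixed model. Issartel and Roueff \cite{IR26} determined the minimax rate for centred Gaussian series and Sobolev smoothness $s>1/2$. It equals $N^{-2s/(2s+1)}$, where
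\[
N=n(\alpha\wedge1)^4 .
\]
Their estimator is a Fourier sum built from privatized signs, and its cut-off depends on $s$. Sequentially interactive mechanisms were proposed in \cite{BKK26}, but Issartel, Ly and Roueff \cite{ILR26} showed that such mechanisms cannot improve this rate. For adaptive estimation, the best result we know of is still Kroll's oracle inequality, which we recall first.

\subsection*{The oracle inequality of \cite{Kro20}}
Let $(S_\mf)_{\mf\in\Mn}$ be linear subspaces of $L^2([-\pi,\pi])$, called models. Write $D_\mf$ for the dimension of $S_\mf$, $(\varphi_i)_{i\in\mathcal I_\mf}$ for an orthonormal basis, and $f_\mf$ for the projection of $f$ onto $S_\mf$. Theorem~4.4 of \cite{Kro20} concerns a Gaussian series with a known variance bound, $\sum_k|\gamma_k|<\infty$ and $M_1=\sum_k|k|\gamma_k^2<\infty$. The models must satisfy
\begin{equation}\label{eq:oldass}
D_\mf\le n,\qquad\Big\|\sum_{i\in\mathcal I_\mf}\beta_i\varphi_i\Big\|_\infty\le C_{\bar r}\sqrt n\,\max_i|\beta_i|,
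\end{equation}
and carry weights with $\sum_\mf e^{-L_\mf D_\mf}\le C_L$. The risk of the penalized projection estimator is then at most a constant multiple of
\begin{equation}\label{eq:old}
\inf_{\mf\in\Mn}\Big\{\|f-f_\mf\|^2+\frac{D_\mf(L_\mf^4+L_\mf+\log n)}n\max\Big(1,\frac{\log^2n}{\alpha^4}\Big)\Big\}.
\end{equation}
The last section of \cite{Kro20} asks whether the logarithms are necessary, and whether adaptation is possible for non-Gaussian series.

\subsection*{Contributions of the paper}
Let the models be arbitrary, with weights such that $\sum_\mf e^{-\Delta_\mf}\le1$. In the notation above one can take $\Delta_\mf=L_\mf D_\mf+\log(C_L\vee1)$. For a Gaussian series with variance at most one and any mean, Theorem~\ref{thm:main} gives a non-interactive mechanism and an estimator with
\begin{equation}\label{eq:new}
\Eb\|\ftilde-f\|^2\le\min_{\mf\in\Mn}\big\{\|f-f_\mf\|^2+C\delta(D_\mf+\Delta_\mf)\big\}+C\varrho_f(\delta).
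\end{equation}
Here $C$ is numerical, $\delta\asymp\max(1,\alpha^{-4},\|f\|_\infty^2)/n$, and
\[
\varrho_f(\delta)=\sum_{k\in\Z}(1\wedge\delta|k|)^2\gamma_k^2 .
\]
Under the assumptions of \cite{Kro20} we have $\varrho_f(\delta)\le M_1\delta$. Compared with \eqref{eq:old}, all three logarithmic factors have gone, the bias has constant one, and the weights enter linearly. The conditions \eqref{eq:oldass} and the summability conditions are dropped. The order $(D_\mf+\Delta_\mf)/N$ is optimal by Theorem~\ref{thm:lower}\,a). As in \cite{Kro20}, the penalty involves $\|f\|_\infty$; Corollary~\ref{cor:data} replaces this quantity by an estimate.

We also prove \eqref{eq:new} for sub-Gaussian series that satisfy a Hanson--Wright inequality, now with $\delta$ of order $\log^2(e+N)/N$. This loss is unavoidable. For $\alpha\le1$ and every Sobolev smoothness $s>0$, the minimax rates are
\[
N^{-\frac{2s}{2s+1}}\quad\text{for Gaussian series},\qquad
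\Big(\frac{\log^2N}N\Big)^{\frac{2s}{2s+1}}\quad\text{for sub-Gaussian series},
\]
and both are attained without knowledge of $s$. The lower bound behind the second rate uses only finitely dependent series with standard normal marginals. Thus the squared logarithm caused by truncation in \eqref{eq:old} can be removed under joint Gaussianity, but not under Gaussianity of the marginals. The third logarithm is needed in neither case.

Several ingredients come from earlier work. Privatizing a bounded transform and inverting its covariance map is the idea of \cite{IR26}. We use $e^{\ii x}$ in place of the sign, because it is Lipschitz and eliminates the mean; see \cite{BTT19} for covariance estimation through characteristic functions in another context. Our final step is $Q$-aggregation \cite{DRZ12,Bel17,Bel18}, and non-private aggregation of spectral densities is studied in \cite{BDDF17}. Discretizing models and truncating their elements goes back to Birg\'e \cite{Bir06,Bir14}. Private lower bounds that place the signal in the tails appear in \cite{DJW18} for means and in \cite{AG23} for covariances of independent vectors.

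\subsection*{Notation}
For functions on $[-\pi,\pi]$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2$, and $\|\cdot\|_\infty$ is the essential supremum. For a random variable, $\|Y\|_p=(\Eb|Y|^p)^{1/p}$. A vector $y$ has Euclidean norm $|y|$ and average $\bar y$, and $z^*$ is the conjugate of $z\in\mathbb C$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. The letters $c,C$ denote positive constants that may change from line to line. They are numerical unless arguments are displayed.

\subsection*{Organization of the paper}
The mechanisms are defined in Section~\ref{s:privacy}. Section~\ref{s:fixed} constructs a substitute for the periodogram and states the lower bounds. Section~\ref{s:adaptive} contains the oracle inequality, and Section~\ref{s:summary} concludes. The longer proofs are in the appendices.

\section{Privacy}\label{s:privacy}

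\subsection*{Local $\alpha$-differential privacy}
A sequentially interactive mechanism draws $Z_t$, given $X$ and $Z_{<t}=(Z_1,\dots,Z_{t-1})$, from a Markov kernel $Q_t(\cdot\mid X_t,Z_{<t})$ with values in a standard Borel space. It is \emph{$\alpha$-private} if
\[
Q_t(A\mid x,z)\le e^\alpha Q_t(A\mid x',z)\qquad\text{for all }t,A,x,x',z .
\]
Our lower bounds cover all such mechanisms. Our upper bounds use a single kernel that ignores $Z_{<t}$.

\subsection*{Anonymization procedures}
As in \cite{Kro20}, a bound on the scale of $X_0$ is taken as known. We normalize it to one, see Assumptions~\ref{ass:G} and~\ref{ass:H}. Put $a=\tanh(\alpha/4)$, so that $c(\alpha\wedge1)\le a\le\alpha\wedge1$.

For Gaussian series, person $t$ draws an angle $\Theta_t\in[-\pi,\pi)$ with density $\vartheta\mapsto(1+a\cos(\vartheta-X_t))/(2\pi)$ and releases
\begin{equation}\label{eq:phase}
Z_t=2a^{-1}e^{\ii\Theta_t}.
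\end{equation}
For other series, let $\tau^2=8\log(e+N)$ and $\Xt_t=(X_t\wedge\tau)\vee(-\tau)$. Person $t$ releases two conditionally independent binary variables $Z_t,Z_t'$ with
\begin{equation}\label{eq:bits}
\Pb\Big(Z_t=\pm\frac\tau a\,\Big|\,X\Big)=\frac{1\pm a\Xt_t/\tau}2,\qquad
\Pb\Big(Z_t'=\pm\frac{\tau^2}a\,\Big|\,X\Big)=\frac{1\pm a\Xt_t^2/\tau^2}2 .
\end{equation}
This is the usual unbiased form of randomized response, cf.\ \cite{DJW18}.

\begin{lemma}
Both procedures are $\alpha$-private. For \eqref{eq:phase} we have $\Eb[Z_t\mid X]=e^{\ii X_t}$. For \eqref{eq:bits} we have $\Eb[Z_t\mid X]=\Xt_t$ and $\Eb[Z'_t\mid X]=\Xt_t^2$.
\end{lemma}

\begin{proof}
The likelihood ratio of the angle, and that of each binary variable, is at most $(1+a)/(1-a)=e^{\alpha/2}$. The first conditional mean follows from $\int_{-\pi}^\pi e^{\ii\vartheta}\cos(\vartheta-x)\,\dd\vartheta=\pi e^{\ii x}$. The other two are immediate.
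\end{proof}

\section{Risk bounds for fixed models}\label{s:fixed}

For a centred random vector $U\in\R^n$ we write $U\in\HW(B)$ if $\|\Cov(U)\|_\op\le B$ and
\begin{equation}\label{eq:HW}
\Eb\exp(U^\top AU-\Eb U^\top AU)\le\exp(B^2\|A\|_\HS^2)
\end{equation}
for all symmetric $A$ with $\|A\|_\op\le1/B$. This is the Hanson--Wright inequality in terms of moment generating functions. The condition becomes weaker as $B$ grows. We work under one of the following two assumptions.

\begin{assumption}[Gaussian case]\label{ass:G}
The series $X$ is Gaussian, $\gamma_0\le1$ and $\|f\|_\infty\le B$.
\end{assumption}

\begin{assumption}[Sub-Gaussian case]\label{ass:H}
We have $\Pb(|X_0|>x)\le2e^{-x^2/2}$ for $x>0$, and $(X_t-\mu)_{1\le t\le n}\in\HW(B)$ for every $n$.
\end{assumption}

Under Assumption~\ref{ass:H} the Fej\'er means of the spectral measure are bounded by $B/(2\pi)$, so again $\|f\|_\infty\le B$. By Proposition~\ref{prop:HW}, the condition $\HW(B)$ holds with some $B$ for linear processes with i.i.d.\ sub-Gaussian innovations and bounded spectral density. It also holds when $X_t$ is a Lipschitz function of the $t$-th value of a multivariate Gaussian series with bounded spectral density matrix.

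For $y\in\mathbb C^n$ and $1\le k<n$ let
\[
\Gamma_k(y)=\frac1n\operatorname{Re}\sum_{t=1}^{n-k}(y_{t+k}-\bar y)(y_t-\bar y)^* .
\]
In the Gaussian case we use \eqref{eq:phase}. Whatever the value of $\mu$, we have for $k\ge1$
\begin{equation}\label{eq:ident}
b:=|\Eb Z_t|^2=e^{-\gamma_0},\qquad c_k:=\Eb Z_{t+k}Z_t^*-b=\Eb e^{\ii(X_k-X_0)}-b=b(e^{\gamma_k}-1).
\end{equation}
With $\ell(x)=\log(x\vee\frac14)$ we therefore set
\[
\widehat b=(|\bar Z|^2\wedge1)\vee e^{-1},\qquad\ghat_0=-\log\widehat b,\qquad\ghat_k=\ell\big(1+\Gamma_k(Z)/\widehat b\big),\qquad v_0=a^{-2}.
\]
In the sub-Gaussian case we use \eqref{eq:bits} and set
\[
\ghat_0=\frac1n\sum_{t=1}^nZ_t'-\bar Z^2,\qquad\ghat_k=\Gamma_k(Z),\qquad v_0=\tau^2a^{-2}.
\]
In both cases $v_0\ge1$ is a known noise level. For $1\le K\le n$ define
\[
\Ihat_K(\omega)=\frac1{2\pi}\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\ghat_{|k|}e^{-\ii k\omega}.
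\]
The same sum with $\gamma_k$ in place of $\ghat_{|k|}$ is the Fej\'er mean $F_Kf$. Given a tuning parameter $v\ge v_0$, put
\[
\delta=v^2/n,\qquad K=\lceil1/\delta\rceil,\qquad\Ihat=\Ihat_K .
\]
The function $\Ihat$ replaces the periodogram. Its key property is the following.

\begin{proposition}\label{prop:dec}
Let Assumption~\ref{ass:G} or~\ref{ass:H} hold, and let $v\ge v_0\vee B$. Let $\eps=\kappa\delta$, where $\kappa$ is a sufficiently large numerical constant. Then $\Ihat=f+\zeta+r$, where
\begin{align}
\Eb\exp\big(2\langle\zeta,u\rangle/\eps\big)&\le\exp\big(\|u\|^2/(8\eps)\big)\qquad\text{whenever }\|u\|_\infty\le v,\label{eq:mgf}\\
\Eb\|r\|^2&\le C(\delta+\varrho_f(\delta)).\label{eq:rem}
\end{align}
Neither $\zeta$, $r$ nor $C$ depends on $\kappa$.
\end{proposition}

Let $\fhat_\mf=\sum_{i\in\mathcal I_\mf}\langle\Ihat,\varphi_i\rangle\varphi_i$ be the projection estimator on $S_\mf$.

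\begin{theorem}[Upper bound]\label{thm:upper}
Under the conditions of Proposition~\ref{prop:dec}, every model with $1\le D_\mf<\infty$ satisfies
\[
\Eb\|\fhat_\mf-f\|^2\le\|f-f_\mf\|^2+C\delta D_\mf+C\varrho_f(\delta).
\]
\end{theorem}

\subsection*{Lower bounds}
For a class $\mathcal P$ of stationary series, let $\mathcal R(\mathcal P)=\inf\sup_{\mathcal P}\Eb\|\fhat-f\|^2$. The infimum runs over all sequentially interactive $\alpha$-private mechanisms and all estimators. Let $\mathcal G(s,L,B)$ and $\mathcal H(s,L,B)$ consist of the series with $\sum_k|k|^{2s}\gamma_k^2\le L^2$ that satisfy Assumption~\ref{ass:G} and Assumption~\ref{ass:H}, respectively. Let $\mathcal S(d,p)$ consist of the Gaussian series with $\gamma_0=1$ and $\|f\|_\infty\le1$ for which $\{k\ge1:\gamma_k\ne0\}$ is a subset of $\{1,\dots,p\}$ with at most $d$ elements.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\le1$ and $s,L>0$.
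\begin{enumerate}[a)]
\item If $d\ge1$, $p\ge4d$ and $d^2\log(p/d)\le N$, then $\mathcal R(\mathcal S(d,p))\ge c\,d\log(p/d)/N$.
\item If $B\ge1$ and $N\ge C(s,L)$, then $\mathcal R(\mathcal G(s,L,B))\ge c(s,L)N^{-2s/(2s+1)}$.
\item There is a numerical constant $B_0$ such that, for $B\ge B_0$ and $N\ge C(s,L)$,
\[
\mathcal R(\mathcal H(s,L,B))\ge c(s,L)\Big(\frac{\log^2N}N\Big)^{2s/(2s+1)}.
\]
This remains true on the subclass of finitely dependent series with $X_0\sim\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $s>1/2$ the rate in b) is due to \cite{IR26,ILR26}. We include it for comparison with c). The logarithm in c) is present already for $\alpha=1$. It is caused by privacy: under Assumption~\ref{ass:H}, the empirical autocovariances of $X$ itself have variance at most $CB^2/n$, just as for Gaussian data (take $\xi=0$ in Appendix~\ref{app:conc}).
\end{remark}

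\section{Risk bound for the adaptive estimator}\label{s:adaptive}

\begin{assumption}\label{ass:M}
The $S_\mf$, $\mf\in\Mn$, are finitely many linear subspaces of $L^2([-\pi,\pi])$ with $1\le D_\mf<\infty$. Their weights satisfy $\sum_{\mf}e^{-\Delta_\mf}\le1$.
\end{assumption}

Fix a sufficiently large numerical constant $\kappa$, let $\eps=\kappa\delta$, and put
\[
\pen(\mf)=\eps(D_\mf+\Delta_\mf)=\kappa v^2\,\frac{D_\mf+\Delta_\mf}n .
\]
We first modify each projection estimator. Round the coefficients of $\fhat_\mf$ to the nearest multiples of $3\sqrt\eps$ and call the result $\that_\mf$. Then clip its values to $[0,v]$:
\[
g_\mf=P\that_\mf,\qquad\text{where }(Pt)(\omega)=(t(\omega)\vee0)\wedge v .
\]
For a probability vector $\theta$ on $\Mn$ write $g_\theta=\sum_\mf\theta_\mf g_\mf$. With the contrast $\Upsilon_n(g)=\|g\|^2-2\langle\Ihat,g\rangle$, let $\widehat\theta$ minimize
\begin{equation}\label{eq:crit}
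J(\theta)=\Upsilon_n(g_\theta)+\sum_{\mf\in\Mn}\theta_\mf\Big(\frac12\|g_\mf-g_\theta\|^2+\|\that_\mf-g_\mf\|^2+\pen(\mf)\Big).
\end{equation}
The adaptive estimator is $\ftilde=\ftilde_v=g_{\widehat\theta}$. This is a convex quadratic programme with one variable per model, and no sample splitting is involved.

Clipping makes \eqref{eq:mgf} applicable to differences of candidates, however irregular the models are. On the other hand, it can map many points of a model into a small ball. The term $\|\that_\mf-g_\mf\|^2$ in \eqref{eq:crit} compensates for this, and allows a union bound without a logarithmic factor.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:G} or~\ref{ass:H} hold, together with Assumption~\ref{ass:M}. For all $n\ge1$, $\alpha>0$ and $v\ge v_0\vee B$,
\[
\Eb\|\ftilde-f\|^2\le\min_{\mf\in\Mn}\big\{\|f-f_\mf\|^2+18\pen(\mf)\big\}+C\varrho_f(\delta).
\]
For $v=v_0\vee B$ we have, up to numerical constants,
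\[
\delta\asymp\frac1N\vee\frac{B^2}n\ \text{ in the Gaussian case},\qquad
\delta\asymp\frac{\log^2(e+N)}N\vee\frac{B^2}n\ \text{ in the sub-Gaussian case}.
\]
\end{theorem}

\begin{remark}
Countable collections are covered as well. Since $\|f\|^2\le2\pi v^2$, only models whose penalty is within $2\pi v^2$ of the smallest one can attain the minimum, and there are finitely many of them.
\end{remark}

\begin{remark}
Take the models $\operatorname{span}\{1,\cos(k\,\cdot):k\in I\}$ for the $d$-element sets $I\subset\{1,\dots,p\}$, with $\Delta_\mf=\log\binom pd$. If $4d\le p\le\sqrt N$, then $\varrho_f(\delta)\le C/N$ on $\mathcal S(d,p)$, and the theorem gives the risk bound $Cd\log(p/d)/N$. This matches Theorem~\ref{thm:lower}\,a). Hence the order of the penalty, including the contribution of the weights, cannot be lowered.
\end{remark}

The choice $v=v_0$ needs no knowledge of $B$ and is admissible once $v_0\ge B$. In the sub-Gaussian case this holds for all large $N$. In the Gaussian case it holds for all small $\alpha$, and otherwise $v$ can be estimated.

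\begin{corollary}\label{cor:data}
Let Assumptions~\ref{ass:G} and~\ref{ass:M} hold, and let $K_0=\lceil n^{1/4}\rceil$. Let $\widehat v$ be the smallest element of $\{2^jv_0:j\ge0\}$ that is at least $4\|\Ihat_{K_0}\|_\infty$. If
\begin{equation}\label{eq:cond}
\|f\|_\infty\le\max\{v_0,\,2\|F_{K_0}f\|_\infty\},
\end{equation}
then, with $\delta_*=(v_0\vee\|f\|_\infty)^2/n$,
\[
\Eb\|\ftilde_{\widehat v}-f\|^2\le\min_{\mf\in\Mn}\big\{\|f-f_\mf\|^2+C\delta_*(D_\mf+\Delta_\mf)\big\}+C\varrho_f(\delta_*).
\]
\end{corollary}

Fej\'er means converge almost everywhere, so every bounded $f$ satisfies \eqref{eq:cond} from some $n$ on, whatever $\alpha$ is. Since $v_0\ge1$, a sufficient condition is $\|f-F_{K_0}f\|_\infty\le1/2$. For $s>1/2$ this holds on all of $\mathcal G(s,L,B)$ once $n\ge C(s,L)$, by the Cauchy--Schwarz inequality.

\begin{example}[Sobolev ellipsoids]
Take the models $\operatorname{span}\{\cos(k\,\cdot):0\le k<D\}$, $1\le D\le n$, with weights $D$. Suppose that $\sum_k|k|^{2s}\gamma_k^2\le L^2$ and $\delta\le1$. The squared bias is at most $L^2D^{-2s}$, and $\varrho_f(\delta)\le L^2\delta^{2(s\wedge1)}$. The choice $D=\lceil\delta^{-1/(2s+1)}\rceil$ gives
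\[
\Eb\|\ftilde-f\|^2\le C(1+L^2)\,\delta^{2s/(2s+1)}\qquad\text{for all }s>0 .
\]
This matches parts b) and c) of Theorem~\ref{thm:lower} and proves the two minimax rates stated in the introduction.
\end{example}

\begin{example}[Bounded variation]
Let $f$ have total variation at most $L$, and let $\delta\le1$. Jumps are allowed, so $\sum_k|\gamma_k|$ may diverge. We have $|\gamma_k|\le L/|k|$, hence $\varrho_f(\delta)\le CL^2\delta$.

For $2^J\le n$, consider the models spanned by the constant, all Haar functions of level below $J$, and any $\lfloor2^{J-l/2}\rfloor$ Haar functions of level $J+l$ for each $l\ge0$. Their dimension is at most $C2^J$. The logarithm of their number is at most $\sum_l2^{J-l/2}\log(e2^{3l/2})\le C2^J$, so weights $C2^J$ are admissible. The Haar coefficients of $f$ at level $j$ have $\ell^1$-norm at most $CL2^{-j/2}$. Keeping the $q$ largest leaves a squared error of at most $CL^22^{-j}/(q+1)$. One of the models thus has squared bias at most $CL^24^{-J}$, and $2^J\asymp\delta^{-1/3}$ gives
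\[
\Eb\|\ftilde-f\|^2\le C(1+L^2)\,\delta^{2/3}.
\]
The class contains the Sobolev ellipsoid with $s=1$, so for $\alpha\le1$ this rate is optimal in both cases.
\end{example}

\section{Summary and outlook}\label{s:summary}

Adaptation over arbitrary linear models costs no logarithmic factor in private spectral density estimation. The effective sample size is $N$ for Gaussian series and $N/\log^2N$ under Assumption~\ref{ass:H}. We have proved optimality only for $\alpha\le1$, and have not determined how the logarithm disappears as $\alpha\to\infty$. Heavy tails and unbounded spectral densities are not covered. We have also made no attempt to optimize $\kappa$, which would have to be calibrated numerically in applications.

\appendix

\section{Proofs of Section~\ref{s:fixed}}

\subsection{Proof of Proposition~\ref{prop:dec}}
Since $v\ge a^{-2}\ge1$, we have $\delta\ge1/N$ and $1/n\le v/n\le\delta\wedge\sqrt\delta$. In each case we choose a vector $V$ to which Lemma~\ref{l:cov} applies, and take $\eta_k$ and $d_k$ from that lemma. We first show that $\Eb(\ghat_0-\gamma_0)^2\le C\delta$ and that, for $1\le k<n$,
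\begin{equation}\label{eq:lin}
\ghat_k-\gamma_k=\lambda_k\eta_k+r_k,\qquad\Eb r_k^2\le C\Big(\delta^2+\frac{k^2}{n^2}\gamma_k^2+\frac vn\gamma_k^2\Big).
\end{equation}
Here $\lambda_k=e^{\gamma_0-\gamma_k}$ in the Gaussian case and $\lambda_k=1$ in the sub-Gaussian case.

\subsubsection*{The Gaussian case}
Put
\[
V_t=Z_t-\Eb Z_t=(e^{\ii X_t}-\Eb e^{\ii X_t})+(Z_t-e^{\ii X_t}).
\]
The covariance matrix of $(X_1,\dots,X_n)$ has norm at most $2\pi\|f\|_\infty\le2\pi v$. Hence $(\cos X_t)_t$ and $(\sin X_t)_t$ are $\sqrt{2\pi v}$-Lipschitz images of a standard Gaussian vector. After centring they belong to $\HW(Cv)$, by Proposition~\ref{prop:HW}. Given $X$, the variables $Z_t-e^{\ii X_t}$ are independent, centred and bounded by $3\sqrt v$. So Lemma~\ref{l:cov} applies, and by \eqref{eq:ident}
\[
\Gamma_k(Z)=\Gamma_k(V)=(1-k/n)c_k+\eta_k+d_k,\qquad|c_k|\le|\gamma_k|\le1 .
\]
Both $b$ and $\widehat b$ lie in $[e^{-1},1]$, and $|\widehat b-b|\le2|\bar V|$. With $\beta=1/\widehat b-1/b$ this gives
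\[
\|\beta\|_4+\|\ghat_0-\gamma_0\|_4\le C\sqrt{v/n}\le C\sqrt\delta .
\]
Next,
\[
1+\frac{\Gamma_k(Z)}{\widehat b}=e^{\gamma_k}+\frac{\eta_k}b+y_k,\qquad y_k=\beta(c_k+\eta_k)+\frac{d_k-kc_k/n}{\widehat b}.
\]
The function $\ell$ is $4$-Lipschitz, and
\[
|\ell(x)-\ell(y)-(x-y)/y|\le C(x-y)^2\qquad\text{for }x\in\R,\ y\in[e^{-1},e].
\]
For $x\ge1/4$ this is Taylor's formula. For $x<1/4$ it follows from the Lipschitz bound, because then $|x-y|\ge1/10$. Taking $y=e^{\gamma_k}$ yields the expansion in \eqref{eq:lin} with $|r_k|\le C\eta_k^2+4|y_k|$. The bound on $\Eb r_k^2$ follows from Lemma~\ref{l:cov}\,b) and $\|\beta\eta_k\|_2\le\|\beta\|_4\|\eta_k\|_4\le C\delta$.

The Lipschitz property also gives $|\ghat_k-\gamma_k|\le C(|\eta_k|+|d_k|+|\beta|+k/n)$. We record for later use that
\begin{equation}\label{eq:four}
\|\ghat_k-\gamma_k\|_4\le C\sqrt\delta\qquad\text{for }0\le k<\sqrt n .
\end{equation}

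\subsubsection*{The sub-Gaussian case}
Put $U_t=X_t-\mu$, $\xi_t=Z_t-\Xt_t$ and $V=U+\xi$. As $|\xi_t|\le2\sqrt v$, Lemma~\ref{l:cov} applies, and
\[
\Gamma_k(X+\xi)=\Gamma_k(V)=(1-k/n)\gamma_k+\eta_k+d_k .
\]
Let $R_t=X_t-\Xt_t$. The tail condition gives $|\mu|\le\|X_0\|_4\le2$ and
\[
\Eb R_0^4\le\int_0^\infty8x^3e^{-(\tau+x)^2/2}\,\dd x\le16e^{-\tau^2/2},\qquad\text{so}\qquad\|R_0\|_4\le\frac2{e+N}\le2(1\wedge\delta).
\]
On $\R^n$ we have $\Gamma_k(y)=y^\top A_ky$ for a symmetric matrix with $\|A_k\|_\op\le1/n$. Since $Z=\Xt+\xi$,
\[
\Gamma_k(X+\xi)-\Gamma_k(Z)=R^\top A_k(X+\Xt)+2R^\top A_k\xi .
\]
The first term has second moment at most $4\|R_0\|_4^2\|X_0\|_4^2\le C\delta^2$. By conditioning on $X$, the second has second moment at most $16v\,\Eb|A_kR|^2\le16(v/n)\Eb R_0^2\le C\delta^2$. This proves \eqref{eq:lin}.

At lag zero,
\[
\ghat_0-\gamma_0=\frac1n\sum_t(Z_t'-\Xt_t^2)+\frac1n\sum_t(\Xt_t^2-X_t^2)+\frac{|U|^2-\Eb|U|^2}n+2\mu\bar U-(\bar Z^2-\mu^2).
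\]
The $\|\cdot\|_2$-norms of the first four terms are at most $\tau^2/(a\sqrt n)$, $C(1\wedge\delta)$, $CB/\sqrt n$ and $C\sqrt{B/n}$. For the third we used \eqref{eq:HW} with $A=\pm\Id/(B\sqrt n)$. Each of these bounds is at most $C\sqrt\delta$. Finally $\bar Z-\mu=\bar V-\bar R$, so $\|\bar Z-\mu\|_4\le C\sqrt{v/n}+2(1\wedge\delta)$. Therefore
\[
\|\bar Z^2-\mu^2\|_2\le2|\mu|\,\|\bar Z-\mu\|_2+\|\bar Z-\mu\|_4^2\le C\sqrt\delta .
\]

\subsubsection*{Proof of \eqref{eq:rem}}
Let $h_k=(1-|k|/K)_+$ and
\[
\zeta(\omega)=\frac1{2\pi}\sum_{1\le|k|<K}h_k\lambda_k\eta_{|k|}e^{-\ii k\omega},\qquad r=\Ihat-f-\zeta .
\]
By Parseval's identity,
\[
\|r\|^2\le(\ghat_0-\gamma_0)^2+\sum_{1\le k<K}r_k^2+\sum_{k\in\Z}(1-h_k)^2\gamma_k^2 .
\]
We have $K-1\le1/\delta$ and $1-h_k\le1\wedge\delta|k|$, and also $k/n\le1\wedge\delta k$ for $1\le k<n$. Moreover $\sum_k\gamma_k^2=2\pi\|f\|^2\le2\pi\gamma_0\|f\|_\infty\le Cv$. Summing \eqref{eq:lin} gives \eqref{eq:rem}.

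\subsubsection*{Proof of \eqref{eq:mgf}}
Let $\|u\|_\infty\le v$, and let $u_k=(2\pi)^{-1}\int u(\omega)\cos(k\omega)\,\dd\omega$ be the Fourier coefficients of its even part. Then
\[
\langle\zeta,u\rangle=\sum_{1\le|k|<K}w_k\eta_{|k|},\qquad w_k=h_k\lambda_ku_k .
\]
The sequence $(h_k)$ is the Fourier transform of a probability measure. The sequence $(\lambda_k)$ is the Fourier transform of a signed measure of total variation at most $e^2$. This is trivial if $\lambda_k=1$. In the Gaussian case, $\lambda_k=e^{\gamma_0}\sum_{j\ge0}(-\gamma_k)^j/j!$, and $(\gamma_k^j)_k$ is the transform of the $j$-th convolution power of $f(\omega)\,\dd\omega$, which has mass $\gamma_0^j\le1$.

Hence $w(\omega)=\sum_{k\ne0}w_ke^{\ii k\omega}$ satisfies $\|w\|_\infty\le e^2\|u\|_\infty+|u_0|\le9v$ and $\sum_kw_k^2\le C\|u\|^2$. Since $\|2w/\eps\|_\infty\le18n/(\kappa v)$, Lemma~\ref{l:cov}\,a) applies to $2w/\eps$ when $\kappa$ is large. It bounds the logarithm of the left side of \eqref{eq:mgf} by $C\delta\|u\|^2/\eps^2=C\|u\|^2/(\kappa\eps)$. For large $\kappa$ this is at most $\|u\|^2/(8\eps)$.\qed

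\subsection{Proof of Theorem~\ref{thm:upper} (Upper bound)}
For bounded $u$ and small $x>0$, apply \eqref{eq:mgf} to $\pm xu$ and use $\cosh y\ge1+y^2/2$. Letting $x\to0$ gives $\Eb\langle\zeta,u\rangle^2\le\eps\|u\|^2/16$. By Fatou's lemma this extends to all $u\in L^2$. So the projection $\zeta_\mf$ of $\zeta$ onto $S_\mf$ satisfies
\begin{equation}\label{eq:var}
\Eb\|\zeta_\mf\|^2\le\eps D_\mf/16 .
\end{equation}
The claim follows from Pythagoras' theorem, $\|\fhat_\mf-f_\mf\|\le\|\zeta_\mf\|+\|r\|$ and \eqref{eq:rem}.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bounds)}
We need a divergence bound for alternatives that differ from white noise at many lags. Bounds for a single lag are given in \cite[Theorem~2]{IR26} and \cite[Theorem~2]{ILR26}. As in those papers, the fourth power comes from two successive contractions.

\begin{lemma}\label{l:KL}
Let $W\sim\mathcal N(0,\Sigma)$ in $\R^n$, where $\Sigma$ has unit diagonal and all its eigenvalues are at least $1/2$. Let $\Pb_\Sigma$ be the law of the output of a fixed sequentially interactive $\alpha$-private mechanism applied to $W$. Then
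\[
\KL(\Pb_\Sigma,\Pb_\Id)\le16(e^\alpha-1)^4\sum_{j<t}\Sigma_{jt}^2 .
\]
\end{lemma}

\begin{proof}
Put $c_\alpha=2(e^\alpha-1)^2$ and write $I$ for mutual information under $\Sigma$. Under $\Id$, the variable $W_t$ is independent of $Z_{<t}$. Its marginal law is the same under $\Sigma$ and $\Id$. The chain rule and Proposition~\ref{prop:DJW} therefore give
\[
\KL(\Pb_\Sigma,\Pb_\Id)\le c_\alpha\sum_tI(W_t;Z_{<t}).
\]
Write $W=W'+Y$ with independent $W'\sim\mathcal N(0,\Sigma-\Id/2)$ and $Y\sim\mathcal N(0,\Id/2)$. Fix $t$, and let $P_x$ be the law of $Z_{<t}$ given $W'=x$. Given $W'=x$, the inputs are independent with laws $\mathcal N(x_j,1/2)$. A second use of the chain rule and Proposition~\ref{prop:DJW} yields
\[
\KL(P_x,P_{x'})\le c_\alpha\sum_{j<t}(x_j-x_j')^2 .
\]
For $j<t$ we have $W_j'=2\Sigma_{jt}W_t'+R_j$, where the vector $R$ is independent of $W'_t$. Let $W''_t$ be an independent copy of $W_t'$. Since $Y_t$ is independent of $(W',Z_{<t})$, data processing and convexity of the divergence give
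\[
I(W_t;Z_{<t})\le I(W_t';Z_{<t})\le I(W_t';Z_{<t}\mid R)\le4c_\alpha\,\Eb(W_t'-W_t'')^2\sum_{j<t}\Sigma_{jt}^2 .
\]
The last expectation equals one, and the claim follows.
\end{proof}

Below, $W$ is a centred stationary Gaussian series with unit variance whose correlations $\rho_k$ vanish for large $k$ and satisfy
\begin{equation}\label{eq:pos}
\Big\|\sum_{k\ge1}\rho_k\cos(k\,\cdot)\Big\|_\infty\le\frac14 .
\end{equation}
Such a series exists, and its covariance matrices have spectrum in $[1/2,3/2]$. We have $\sum_{j<t}\Sigma_{jt}^2\le n\sum_{k\ge1}\rho_k^2$, and $e^\alpha-1\le2\alpha$. In each application of Proposition~\ref{prop:Fano}, hypothesis $0$ is standard Gaussian white noise.

\subsubsection*{Proof of statement a)}
By \cite[Lemma~4.10]{Mas07}, there are $M\ge2$ subsets $I\subset\{1,\dots,p\}$ of size $d$ whose pairwise symmetric differences have size at least $d/2$, with $\log M\ge0.233\,d\log(p/d)$. Take $X=W$ with $\rho_k=h\1_{\{k\in I\}}$ and $h^2=c_1\log(p/d)/N$. Since $dh\le\sqrt{c_1}$, condition \eqref{eq:pos} holds for small $c_1$. By Lemma~\ref{l:KL}, the divergences from hypothesis $0$ are at most $256Ndh^2$, which is at most $(\log M)/16$ for small $c_1$. The squared distances between the $M+1$ spectral densities are at least $dh^2/(2\pi)$. Proposition~\ref{prop:Fano} gives the claim.

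\subsubsection*{A packing for statements b) and c)}
For large $D$ there are $M\ge e^{D/16}$ vectors $\sigma\in\{\pm1\}^D$ with pairwise Hamming distances at least $D/4$ and
\begin{equation}\label{eq:SZ}
\Big\|\sum_{k=1}^D\sigma_k\cos(k\,\cdot)\Big\|_\infty\le C\sqrt{D\log D}.
\end{equation}
Indeed, these polynomials are $D^2$-Lipschitz. Hoeffding's inequality and a union bound over a grid of mesh $D^{-2}$ show that at least half of all sign vectors satisfy \eqref{eq:SZ}. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection thus produces at least $e^{D/8}/2$ vectors.

Let $T=1$ for b) and $T=(s\log N/(4s+2))^{1/2}$ for c). With a small numerical constant $c_1$, put
\[
g=\sqrt{c_1}\,T^2/\sqrt N,\qquad D=\big\lfloor(L^2/(2g^2))^{1/(2s+1)}\big\rfloor .
\]
We take $N$ so large that $T\ge1$ and the packing exists. Note that
\begin{equation}\label{eq:small}
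g\sqrt{D\log D}\le C(s,L)N^{-s/(2s+1)}(\log N)^{3/2}.
\end{equation}
The hypothesis indexed by $\sigma$ will have
\begin{equation}\label{eq:target}
\gamma_0=1,\qquad\gamma_k=g\sigma_k\quad(1\le k\le D),\qquad\gamma_k=0\quad(k>D).
\end{equation}
Then $\sum_k|k|^{2s}\gamma_k^2\le2g^2D^{2s+1}\le L^2$. The squared distances between the $M+1$ spectral densities are at least
\[
g^2D/\pi\ge c(s,L)\,(T^4/N)^{2s/(2s+1)}.
\]
By Proposition~\ref{prop:Fano}, it suffices to realize \eqref{eq:target} within the class, with divergences from hypothesis $0$ at most $Cc_1D$.

\subsubsection*{Proof of statement b)}
Take $X=W$ with $\rho_k=g\sigma_k$ for $k\le D$ and $\rho_k=0$ for $k>D$. For large $N$, \eqref{eq:pos} follows from \eqref{eq:SZ} and \eqref{eq:small}. The divergences are at most $256NDg^2=256c_1D$.

\subsubsection*{Proof of statement c)}
We let the dependence act only on the signs of observations larger than $T$ in modulus. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
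\[
\chi(x)=\operatorname{sign}(x)\1_{\{|x|>T\}},\qquad q=2\Phi(-T)\le\min\{1/2,\,2\phi(T)/T\}.
\]
For $|u|\le1/2$, the function $p_u=\phi\cdot(1+u\chi)$ is a probability density. Its mean is $2u\phi(T)$ and its distribution function is
\[
\Phi_u(x)=\Phi(x)-u\,\Phi\big(-(|x|\vee T)\big).
\]
Define $h>0$ by $\sinh h=eg/\phi(T)^2$, and let $W$ have correlations $\rho_k=h\sigma_k$ for $k\le D$ and $\rho_k=0$ for $k>D$. Since $h\le2\pi eN^{s/(4s+2)}g$, condition \eqref{eq:pos} holds for large $N$ by \eqref{eq:SZ} and \eqref{eq:small}. With i.i.d.\ standard normal $Y_t$, independent of $W$, set
\[
X_t=H\big(Y_t,\tfrac12\sin W_t\big),\qquad H(y,u)=\Phi_u^{-1}(\Phi(y)).
\]
Hypothesis $0$ is obtained by the same formula from $\rho=0$.

\smallskip
\emph{Marginals and covariances.} The series $X$ is stationary and $D$-dependent. Given $W$, the $X_t$ are independent with densities $p_{(\sin W_t)/2}$. Since $\Eb\sin W_t=0$, each $X_t$ is standard normal. For $k\ge1$,
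\[
\gamma_k=\phi(T)^2\,\Eb[\sin W_0\sin W_k]=\phi(T)^2e^{-1}\sinh\rho_k ,
\]
which is \eqref{eq:target}.

\smallskip
\emph{Assumption~\ref{ass:H}.} We show that $H$ is $3$-Lipschitz in each argument, whatever $T$ is. Let $x=H(y,u)$. From $\Phi(y)=\Phi_u(x)$ we get $\Phi(-|y|)\le\frac32\Phi(-|x|)$. The function $\phi\circ\Phi^{-1}$ is concave and increasing on $[0,1/2]$ and vanishes at $0$, so $\phi(y)\le\frac32\phi(x)$. In each argument, $H$ is continuous and strictly increasing. It is differentiable except at the at most two points where $|x|=T$, with
\[
\partial_yH=\frac{\phi(y)}{p_u(x)}\le3,\qquad
\partial_uH=\frac{\Phi(-(|x|\vee T))}{p_u(x)}\le\frac{2\Phi(-|x|)}{\phi(x)}\le\sqrt{2\pi}\le3 .
\]
The covariance matrices of $W$ have norm at most $3/2$. Hence $(X_1,\dots,X_n)$ is a $4$-Lipschitz image of a standard Gaussian vector in $\R^{2n}$. By Proposition~\ref{prop:HW} it belongs to $\HW(B_0)$ for a numerical $B_0$.

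\smallskip
\emph{Divergences.} An $\alpha$-private mechanism $(Q_t)$ applied to $X$ is a sequentially interactive mechanism applied to $W$, with kernels
\[
Q_t'(A\mid w,z)=\int Q_t(A\mid x,z)\,p_{(\sin w)/2}(x)\,\dd x .
\]
These kernels are the same for all hypotheses. Fix $t,A,z$ and let $m=\int Q_t(A\mid x,z)\phi(x)\,\dd x$. Privacy gives $|Q_t(A\mid x,z)-m|\le(e^\alpha-1)m\le2\alpha m$. As $\int\chi\phi=0$ and $\int|\chi|\phi=q$, it follows that
\[
|Q_t'(A\mid w,z)-m|\le\alpha qm .
\]
So $(Q_t')$ is $\alpha'$-private with $e^{\alpha'}-1=2\alpha q/(1-\alpha q)\le4\alpha q$. By Lemma~\ref{l:KL}, the divergences are at most
\[
C\alpha^4q^4nDh^2\le CND\,\frac{\phi(T)^4}{T^4}\cdot\frac{g^2}{\phi(T)^4}=Cc_1D .
\]
This completes the proof.\qed

\section{Proofs of Section~\ref{s:adaptive}}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\mf\in\Mn$. We prove the slightly stronger bound
\begin{equation}\label{eq:plus}
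\Eb\big(\|\ftilde-f\|^2-\|f-f_\mf\|^2\big)_+\le18\pen(\mf)+C\varrho_f(\delta).
\end{equation}

\subsubsection*{A deterministic inequality}
On the simplex, $J(\theta)$ is the sum of $\frac12\|g_\theta\|^2$ and a linear function of $\theta$. The first order condition at $\widehat\theta$ therefore gives $J(\theta)\ge J(\widehat\theta)+\frac12\|g_\theta-\ftilde\|^2$ for all $\theta$. In particular $\ftilde$ is unique. Take for $\theta$ the vertex $\mf$, and use the identities
\begin{gather*}
\sum_j\widehat\theta_j\|g_j-\ftilde\|^2+\|\ftilde-g_\mf\|^2=\sum_j\widehat\theta_j\|g_j-g_\mf\|^2,\\
\Upsilon_n(g)=\|g-f\|^2-\|f\|^2-2\langle\zeta+r,g\rangle .
\end{gather*}
Bounding the average over $j$ by the maximum, we obtain
\begin{align}
\|\ftilde-f\|^2\le{}&\|g_\mf-f\|^2+\|\that_\mf-g_\mf\|^2+\pen(\mf)\label{eq:basic}\\
&+\max_{j\in\Mn}\Big\{2\langle\zeta+r,g_j-g_\mf\rangle-\tfrac12\|g_j-g_\mf\|^2-\|\that_j-g_j\|^2-\pen(j)\Big\}.\notag
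\end{align}
The map $P$ is the metric projection onto the closed convex set $\{g:0\le g\le v\}$, which contains $f$. Hence
\[
\|g_\mf-f\|^2+\|\that_\mf-g_\mf\|^2\le\|\that_\mf-f\|^2=\|f-f_\mf\|^2+\|\that_\mf-f_\mf\|^2 .
\]
Let $\Lambda_j\subset S_j$ be the lattice of functions with coefficients in $3\sqrt\eps\,\Z$, so that $\that_j\in\Lambda_j$. Let $\Xi$ be the supremum of
\[
2\langle\zeta,Pt'-Pt\rangle-\tfrac14\|Pt'-Pt\|^2-\|t'-Pt'\|^2-\pen(j)-\|t-f_\mf\|^2
\]
over $t\in\Lambda_\mf$, $j\in\Mn$ and $t'\in\Lambda_j$. Since $2\langle r,u\rangle\le4\|r\|^2+\|u\|^2/4$, inequality \eqref{eq:basic} implies
\begin{equation}\label{eq:det}
\|\ftilde-f\|^2-\|f-f_\mf\|^2\le\pen(\mf)+2\|\that_\mf-f_\mf\|^2+4\|r\|^2+\Xi_+ .
\end{equation}

\subsubsection*{Bound for $\Xi$}
By Poisson summation, $\sum_{z\in\Z}e^{-(z-y)^2}\le\sqrt\pi\sum_{k\in\Z}e^{-\pi^2k^2}<e$ for all $y\in\R$. Projecting onto $S_j$ and multiplying over the coordinates gives
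\begin{equation}\label{eq:lattice}
\sum_{t'\in\Lambda_j}\exp\Big(-\frac{\|t'-x\|^2}{9\eps}\Big)\le e^{D_j}\qquad\text{for every }x\in L^2 .
\end{equation}
Each function $Pt'-Pt$ is deterministic and bounded by $v$, so \eqref{eq:mgf} applies to it. By the triangle and Cauchy--Schwarz inequalities,
\[
\tfrac18\|Pt'-Pt\|^2+\|t'-Pt'\|^2\ge\tfrac19\|t'-Pt\|^2 .
\]
We bound the supremum by a sum, use \eqref{eq:lattice} twice, and apply Assumption~\ref{ass:M}:
\[
\Eb e^{\Xi/\eps}\le\sum_{t\in\Lambda_\mf}e^{-\|t-f_\mf\|^2/\eps}\sum_{j\in\Mn}e^{-D_j-\Delta_j}\sum_{t'\in\Lambda_j}e^{-\|t'-Pt\|^2/(9\eps)}\le e^{D_\mf}.
\]
Jensen's inequality yields $\Eb\,\Xi_+\le\eps\log(1+e^{D_\mf})\le2\eps D_\mf$.

\subsubsection*{Conclusion}
Rounding gives $\|\that_\mf-\fhat_\mf\|^2\le9\eps D_\mf/4$. Together with \eqref{eq:var},
\[
\Eb\|\that_\mf-f_\mf\|^2\le3\big(\tfrac94+\tfrac1{16}\big)\eps D_\mf+3\Eb\|r\|^2\le7\eps D_\mf+3\Eb\|r\|^2 .
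\]
The right side of \eqref{eq:det} is nonnegative, and its expectation is thus at most $17\pen(\mf)+10\Eb\|r\|^2$. By \eqref{eq:rem}, $10\Eb\|r\|^2\le\pen(\mf)+C\varrho_f(\delta)$ if $\kappa$ is large. This proves \eqref{eq:plus}.\qed

\subsection{Proof of Corollary~\ref{cor:data}}
We may take $B=\|f\|_\infty$. Let $v_*=v_0\vee\|f\|_\infty$ and $Y=\|\Ihat_{K_0}-F_{K_0}f\|_\infty$. The $\ghat_k$ do not depend on $v$, so \eqref{eq:four} holds with $\delta=\delta_*$. It gives
\[
\Eb Y^4\le CK_0^4\delta_*^2\le Cv_*^4/n .
\]
As $\|F_{K_0}f\|_\infty\le v_*$, we always have $v_0\le\widehat v\le8(v_*+Y)$.

Suppose that $Y\le v_*/4$. Then $\widehat v\le10v_*$. Also $\widehat v\ge v_*$, because if $\|f\|_\infty>v_0$, then \eqref{eq:cond} gives $4\|\Ihat_{K_0}\|_\infty\ge4(v_*/2-Y)\ge v_*$. So $\widehat v$ is one of at most four deterministic values in $[v_*,10v_*]$. We sum \eqref{eq:plus} over these values and use $\varrho_f(100\delta_*)\le10^4\varrho_f(\delta_*)$. For every $\mf$ this gives
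\[
\Eb\big[\|\ftilde_{\widehat v}-f\|^2\1_{\{Y\le v_*/4\}}\big]\le\|f-f_\mf\|^2+C\delta_*(D_\mf+\Delta_\mf)+C\varrho_f(\delta_*).
\]
If $Y>v_*/4$, then both $f$ and $\ftilde_{\widehat v}$ take values in $[0,40Y]$. This event contributes at most $C\,\Eb[Y^2\1_{\{Y>v_*/4\}}]\le C\,\Eb Y^4/v_*^2\le C\delta_*$ to the risk.\qed

\section{Concentration results}\label{app:conc}

Call $V=U+\xi\in\R^n$ a \emph{noisy vector of level $B$} if $U\in\HW(B)$ is a function of $X$ and, given $X$, the $\xi_t$ are independent, centred and bounded in modulus by $\sqrt B$. The law of $\xi$ may depend on $X$.

\subsection{Quadratic and linear forms}

\begin{lemma}\label{l:quad}
Let $V$ be a noisy vector of level $B$.
\begin{enumerate}[a)]
\item If $A$ is symmetric with zero diagonal and $\|A\|_\op\le c/B$, then
\[
\Eb\exp(V^\top AV-\Eb V^\top AV)\le\exp(CB^2\|A\|_\HS^2).
\]
\item For all $x\in\R^n$, $\|x^\top V\|_8\le C\sqrt B\,|x|$.
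\end{enumerate}
\end{lemma}

\begin{proof}
a) Since the diagonal vanishes, $\Eb[\xi^\top A\xi\mid X]=0$, and
\[
V^\top AV-\Eb V^\top AV=(U^\top AU-\Eb U^\top AU)+\xi^\top A\xi+2\xi^\top AU .
\]
By H\"older's inequality it suffices to treat each term separately, with $3A$ in place of $A$. The first is covered by \eqref{eq:HW}. The second is covered by Proposition~\ref{prop:HW}\,(i), applied conditionally on $X$. For the third, Hoeffding's lemma gives
\[
\Eb[\exp(6\xi^\top AU)\mid X]\le\exp(U^\top A'U),\qquad A'=18BA^2 .
\]
The matrix $A'$ is positive semidefinite, and $\|A'\|_\op\le1/B$ if $c$ is small. Hence both $\Eb U^\top A'U$ and $B^2\|A'\|_\HS^2$ are at most $B\tr A'$. By \eqref{eq:HW},
\[
\Eb\exp(U^\top A'U)\le\exp(2B\tr A')=\exp(36B^2\|A\|_\HS^2).
\]
b) Let $|x|=1$. Then \eqref{eq:HW} with $A=xx^\top/B$ gives $\Eb\exp((x^\top U)^2/B)\le e^2$. Hoeffding's inequality, applied conditionally on $X$, bounds the moments of $x^\top\xi$.
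\end{proof}

\subsection{Empirical autocovariances}

\begin{lemma}\label{l:cov}
Let the real and imaginary parts of $V\in\mathbb C^n$ be noisy vectors of level $Cv$, and let $\delta=v^2/n$. For $1\le k<n$ put
\[
s_k=\frac1n\operatorname{Re}\sum_{t=1}^{n-k}V_{t+k}V_t^*,\qquad\eta_k=s_k-\Eb s_k,\qquad d_k=\Gamma_k(V)-s_k .
\]
\begin{enumerate}[a)]
\item Let $w(\omega)=\sum_{1\le|k|<n}w_ke^{\ii k\omega}$ with $w_k=w_{-k}\in\R$ and $\|w\|_\infty\le cn/v$. Then
\[
\Eb\exp\Big(\sum_kw_k\eta_{|k|}\Big)\le\exp\Big(C\delta\sum_kw_k^2\Big).
\]
\item We have $\|\eta_k\|_4\le C\sqrt\delta$, $\|d_k\|_4\le Cv/n$ and $\|\bar V\|_8\le C\sqrt{v/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $s_k,\eta_k,d_k$ is the sum of the corresponding quantities for the real and imaginary parts. By the Cauchy--Schwarz and triangle inequalities we may assume that $V$ is real.

a) We have $\sum_kw_ks_{|k|}=V^\top AV$ for the Toeplitz matrix $A_{jt}=w_{j-t}/n$, with $w_0=0$. It satisfies $\|A\|_\op\le\|w\|_\infty/n$ and $\|A\|_\HS^2\le\sum_kw_k^2/n$. Apply Lemma~\ref{l:quad}\,a).

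b) Part a) with $w=\pm c\,\delta^{-1/2}\cos(k\,\cdot)$ gives $\Eb\exp(\pm c\,\eta_k/\sqrt\delta)\le C$, which implies the first bound. Next,
\[
d_k=\Big(1-\frac kn\Big)\bar V^2-\bar V\cdot\frac1n\sum_{t=1}^{n-k}(V_t+V_{t+k}).
\]
Both linear forms in this expression have $\|\cdot\|_8$-norm at most $C\sqrt{v/n}$, by Lemma~\ref{l:quad}\,b). The other two bounds follow.
\end{proof}

\section{Auxiliary results}

\begin{proposition}[\cite{RV13}, \cite{Ada15}]\label{prop:HW}
A centred random vector $U\in\R^n$ belongs to $\HW(CM^2)$ in each of the following cases:
\begin{enumerate}[(i)]
\item its coordinates are independent with sub-Gaussian norm at most $M$;
\item it is an $M$-Lipschitz image of a standard Gaussian vector.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases linear forms are sub-Gaussian, which bounds the covariance. Let $G=U^\top AU-\Eb U^\top AU$, $\sigma=M^2\|A\|_\HS$ and $\sigma'=M^2\|A\|_\op\le\sigma$. Then
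\[
\Pb(|G|>x)\le2\exp\big(-c\min(x^2/\sigma^2,\,x/\sigma')\big),\qquad x>0 .
\]
In case (i) this is \cite[Theorem~1.1]{RV13}. In case (ii) it is the main theorem of \cite{Ada15}. That theorem requires $\Pb(|\psi(U)-\Eb\psi(U)|\ge x)\le2e^{-x^2/(2M^2)}$ for convex $1$-Lipschitz $\psi$, which holds by Gaussian concentration.

Integrating the tail gives $\Eb|G|^p\le(C\sigma\sqrt p)^p+(C\sigma'p)^p$ for $p\ge2$. As $\Eb G=0$, the exponential series yields $\Eb e^G\le e^{C\sigma^2}+C\sigma'^2\le e^{2C\sigma^2}$ for $\sigma'\le c$.
\end{proof}

The next statement follows from \cite[Theorem~1]{DJW18} and Pinsker's inequality.

\begin{proposition}\label{prop:DJW}
If $Q$ is an $\alpha$-private Markov kernel, then $\KL(QP_1,QP_2)\le2(e^\alpha-1)^2\KL(P_1,P_2)$ for all input laws $P_1,P_2$.
\end{proposition}

\begin{proposition}[{\cite[Theorem~2.5]{Tsy09}}]\label{prop:Fano}
Let $M\ge2$, and let $\Pb_0,\dots,\Pb_M$ be laws whose parameters satisfy $\|f_i-f_j\|^2\ge\psi$ for $i\ne j$. If $\KL(\Pb_j,\Pb_0)\le(\log M)/16$ for all $j$, then every estimator satisfies $\max_j\Eb_j\|\fhat-f_j\|^2\ge c\psi$.
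\end{proposition}

\end{document}
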